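# The Lengths of the Lists in Addition-Only Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Cussen and Ullman multiplies a vector by a scalar by sorting it, removing duplicates, taking differences, and recursing. Its cost depends on the lengths of the resulting lists, which on random inputs have been measured but not predicted. We determine these lengths asymptotically at every fixed depth. For $n$ independent entries uniform on $\{1,\dots,k\}$, with $k/n\to\infty$ and $k=o(n^{j+1})$, the list at depth $j\ge2$ has length asymptotic in probability to $c_j(k/n)^{1/j}$. We compute the constants both with and without the algorithm's alignment step; without it, $c_2=\sqrt\pi$. Gaussian entries, in a corresponding range, give the exponent $1/(j+1)$ instead. For entries obtained by scaling any fixed density on $(0,1]$, with $k\sim cn^{j+1}$, we find the limiting number of additions per product.

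## 1 Introduction

Cussen and Ullman [3] report that 10,000 random 24-bit integers, put through their recursion, give lists of average lengths 9997, 3963, 72, and 17. In this paper we ask where such numbers come from. The 72, for instance, comes from $\sqrt{\pi k/n}$, which is 72.6 when $k=2^{24}$ and $n=10^4$.

The idea is easy to describe. Where a random list has $\rho$ points per unit length, its gaps are roughly exponential with mean $1/\rho$. The density of a list therefore determines the density of its gaps. The trouble comes when we try to say this twice, because the gaps between the gaps depend on far finer information than a density supplies.

We prove something stronger about one round: the list of gaps can be turned into a Poisson sample by inserting and deleting a negligible number of elements. One such edit causes at most three edits in the next list. The property therefore survives any fixed number of rounds.

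### 1.1 Motivation and Background

The length of a list is both the number of registers it occupies and, to within one, the number of additions spent accumulating it. Let $N_j$ be the length at depth $j$. For fixed $j$ and independent entries, we prove the following, with convergence in probability.

1. **Any density.** If the entries come from a fixed density on $(0,1]$, scaled by $k\sim cn^{j+1}$, a product costs $j+\varphi_j(c)+o(1)$ additions when the recursion goes to any fixed depth beyond $j$. We give a formula for $\varphi_j$ (Theorem 5.1).
2. **Uniform entries.** If $j\ge2$, $k/n\to\infty$ and $k=o(n^{j+1})$, then $N_j\sim c_j(k/n)^{1/j}$. In this range a longer vector has *shorter* deep lists (Theorem 5.2).
3. **Gaussian entries.** For a wide range of standard deviations $\sigma$, the length $N_j$ is of order $\sigma^{1/(j+1)}$, apart from an explicit logarithmic factor. A longer vector now hardly helps (Theorem 5.3).

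The previous bound for this recursion is the worst-case result of [3]: $jn$ additions suffice if $n\ge\frac{j+1}{2}k^{1/j}\log_2k$. The bounds of Yao [9] and Pippenger [7] concern the best possible way to form many multiples by addition, and say nothing about these lists.

A single round belongs to the classical theory of spacings; see Pyke [8]. The number of distinct values in an independent sample is also well understood, for power laws by Karlin [5] and for geometric laws by Archibald, Knopfmacher and Prodinger [1]. These results do not apply directly to the later lists, whose elements are dependent.

Arratia, Barbour and Tavaré [2] showed that a Poisson process of intensity proportional to $1/x$ has the same law as its own set of spacings. The power laws we find have exponents that approach this one. Finally, on real vectors a round is a step of Poincaré's continued-fraction algorithm, studied by Daniels [4] and Nogueira [6]. There the dimension is fixed and the number of rounds grows. We do the opposite.

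### 1.2 Assumptions and Notation

We treat both versions of the algorithm together.

- In the **plain** version, $h=1$ and the *sites* are $\Lambda=\{1,2,3,\dots\}$.
- In the **aligned** version, $h=2$ and $\Lambda=\{1,3,5,\dots\}$. Each input entry and each difference is replaced by its odd part.

Let $A$ be a finite multiset of sites with distinct values $s_1<\dots<s_m$, and put $s_0=0$. Then $\Delta A$ is the multiset of the differences $s_i-s_{i-1}$, aligned if appropriate. Let $A_0$ be the input, also aligned if appropriate. Put $A_j=\Delta^jA_0$, and let $N_j$ be the number of distinct values in $A_j$.

Suppose the entries are at most $k$, and the recursion stops at a fixed depth $J$ with ordinary shift-and-add multiplication. One vector-scalar product then uses

$$N_0+\dots+N_{J-1}+O(N_J\log k) \tag{1}$$

additions. As in [3], we count neither preprocessing nor the additions that sum the products.

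All limits are along a sequence of inputs with $n\to\infty$. We write $o_P(r)$ for a random quantity whose ratio to $r$ tends to 0 in probability, and $O_P(r)$ when that ratio is bounded in probability.

### 1.3 The Worst Case as a Baseline

The counting idea of [3] can be carried to an exact conclusion.

**Theorem 1.1.** *In either version, if the entries are at most $k$ and $N_j\ge m$, then $k\ge\binom{m+j}{j+1}$. Hence $N_j=O(k^{1/(j+1)})$ for fixed $j$. In the plain version, equality is possible for every $m\le n$.*

*Proof.* Suppose $A_i$, with $i\ge1$, contains values $y_1<\dots<y_m$. They come from $m$ different gaps of $A_{i-1}$, of lengths at least $y_1,\dots,y_m$. The $l$th of these gaps from the left ends at a value at least $y_1+\dots+y_l$.

At depth $j$ we can choose $y_l\ge l$. Applying the observation $j$ times shows that $A_0$ has a value at least $\binom{m+j}{j+1}$. For equality, use the entries $\binom{l+j}{j+1}$ for $1\le l\le m$, repeating some to make $n$. ∎

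## 2 Predicting the Lengths

This section derives the formulas. Sections 4 and 5 prove that the lists obey them.

### 2.1 What a Round Does to a Density

A *profile* is a measurable function $f\ge0$ on $(0,\infty)$ with $\int_\varepsilon^\infty f<\infty$ for every $\varepsilon>0$. Define

$$\Phi f(y)=\int_0^\infty f(x)^2e^{-yf(x)}\,dx,\qquad \Theta f(y)=\sum_{s\ge1}f(2^sy).$$

The first operator says that the $f(x)\,dx$ points near $x$ have exponential gaps of rate $f(x)$. The second says that an even gap loses $s$ factors of 2 with probability $2^{-s}$. Let $\Psi=\Phi$ in the plain version and $\Psi=\Theta\Phi$ in the aligned version.

Both operators preserve the total integral. They also take profiles to profiles, since

$$\int_\varepsilon^\infty\Phi f=\int_0^\infty fe^{-\varepsilon f},\qquad \int_\varepsilon^\infty|\Theta f|\le\int_\varepsilon^\infty|f|.$$

### 2.2 Power Laws

The gaps of uniform points have an exponential density. One more round turns an exponential tail into a power law:

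$$\Phi(e^{K-x})(y)=\int_0^{e^K}ve^{-yv}\,dv\ \uparrow\ y^{-2}\qquad(K\to\infty). \tag{2}$$

After that, power laws reproduce. For $i\ge2$, the substitution $v=Bx^{-i/(i-1)}$ gives

$$\Phi\big(Bx^{-i/(i-1)}\big)(y)=\Big(1-\frac1i\Big)\Gamma\Big(1+\frac1i\Big)B^{(i-1)/i}\,y^{-(i+1)/i}.$$

Let $\kappa_i=1$ in the plain version. In the aligned version, let $\kappa_i=1/(2^{1+1/i}-1)$, the factor by which $\Theta$ multiplies $y^{-(i+1)/i}$. For $j\ge2$ define

$$C_j=\kappa_1\prod_{i=2}^{j-1}\Big[\kappa_i\Big(1-\frac1i\Big)\Gamma\Big(1+\frac1i\Big)\Big]^i,\qquad g_j(x)=C_j^{1/(j-1)}x^{-j/(j-1)}.$$

Then $g_2(x)=\kappa_1x^{-2}$ and $\Psi g_j=g_{j+1}$.

A site with a Poisson number of elements, of mean $u$, is occupied with probability $1-e^{-u}$. The constant governing the number of distinct values should therefore be

$$c_j=\frac1h\int_0^\infty\big(1-e^{-hg_j(x)}\big)\,dx=\Gamma(1/j)\,(C_j/h)^{1/j}. \tag{3}$$

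**Example 2.1.** In the plain version, $c_2=\sqrt\pi\approx1.772$ and $c_3=\Gamma(1/3)(\pi/16)^{1/3}\approx1.557$. In the aligned version, $c_2=\sqrt{\pi/6}\approx0.724$ and $c_3\approx0.573$.

## 3 Comparison With Experimental Results

The table compares the averages in Figure 2 of [3], where $k=2^{24}$, with our leading terms. Each cell reads *observed / predicted*. Nothing has been fitted.

With $\lambda=k/n$, the predictions for $N_2$ and $N_3$ are $c_2\lambda^{1/2}$ and $c_3\lambda^{1/3}$. The plain prediction for $N_1$ is $\lambda\int_0^{n/\lambda}(1-e^{-v})\,dv/v$, from Theorem 5.1. We have not evaluated the corresponding aligned integral.

| $n$ | aligned? | $N_1$ | $N_2$ | $N_3$ |
|---|---|---|---|---|
| $10^3$ | no | 985 / 985 | 228 / 229.6 | 39 / 39.9 |
| $10^4$ | no | 3963 / 3964 | 72 / 72.6 | 17 / 18.5 |
| $10^5$ | no | 1170 / 1169 | 22 / 23.0 | 7 / 8.6 |
| $10^6$ | no | 193 / 194 | 6 / 7.3 | 3 / 4.0 |
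| $10^3$ | yes | | 73 / 93.7 | 13 / 14.7 |
| $10^4$ | yes | | 28 / 29.6 | 6 / 6.8 |
| $10^5$ | yes | | 9 / 9.4 | 3 / 3.2 |
| $10^6$ | yes | | 3 / 3.0 | 1 / 1.5 |

### 3.1 Intuition

The deep lists are determined by the largest few elements of the earlier ones. The $r$th largest gap is near $\lambda\ln(n/r)$. Differencing repeatedly with respect to $r$, we expect the $r$th largest element at depth $j\ge2$ to be of order $\lambda/r^{j-1}$. Neighboring elements there are about $\lambda/r^j$ apart, so they begin to coincide when $r$ reaches $\lambda^{1/j}$.

This reasoning needs $\lambda^{1/j}$ to be small compared with the supply of long gaps, which in the aligned version is about $n/8$. All predictions but one are within 2 of the observation. In the exception, $\lambda^{1/2}\approx130$ and $n/8=125$, so that condition fails.

## 4 Tracking the Lists Through the Recursion

### 4.1 Edits and Profiles

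An *edit* inserts or deletes one element of a multiset. Let $r,a\to\infty$; think of $r$ as the number of elements that matter and $a$ as their size. For a profile $f$, let $\Pi_f$ be the random multiset in which the sites $x$ have independent Poisson multiplicities with means

$$r\int_{x/a}^{(x+h)/a}f.$$

**Definition 4.1.** A random multiset $A$ *has profile $f$ at scale $(r,a)$* if the following holds for all $\varepsilon,\eta>0$, far enough along the sequence. There is a coupling of $A$ and $\Pi_f$ in which, with probability at least $1-\eta$, their parts above $\varepsilon a$ are within $\eta r$ edits of each other.

Couplings can be chained, and their errors add. We use two standard ones.

- Two Poisson multisets can be coupled so that the number of edits between them is Poisson, with mean the $\ell^1$ distance between their mean functions.
- Take the first $M$ terms of an i.i.d. sequence, where $M=m+o_P(r)$ and $m=O(r)$. Here $M$ may depend on the sequence. Replacing $M$ by an independent Poisson variable of mean $m$ costs $o_P(r)$ edits and yields a Poisson multiset. We call this *Poissonizing*.

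### 4.2 Four Rules

**Rule 1.** *One edit of $A$ causes at most three edits of $\Delta A$. Deleting all elements of $A$ that are at most $u$ causes at most $u/v+2$ edits in the part of $\Delta A$ above $v$.*

*Proof.* At worst, an insertion replaces one difference by two, and a deletion does the reverse. For the second claim, the differences ending at or below $u$ sum to at most $u$, so at most $u/v$ of them exceed $v$. Alignment can only make them smaller. Besides these, only the next difference changes. ∎

**Rule 2.** *If $A$ has profile $f$ at scale $(r,a)$ and $a/r\to\infty$, then $\Delta A$ has profile $\Psi f$ at scale $(r,a/r)$.*

*Proof.* Put $a'=a/r$ and fix $\varepsilon,\delta>0$. Choose a nonnegative step function $g$, with finitely many steps and bounded support in $(\delta,\infty)$, such that $\int_\delta^\infty|f-g|\le\delta$.

The part of $A$ above $\delta a$ can be coupled within $\delta r+o_P(r)$ edits of $\Pi_g$. By Rule 1, the parts of $\Delta A$ and $\Delta\Pi_g$ above $\varepsilon a'$ are then within

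$$(3\delta+\delta/\varepsilon)r+o_P(r)$$

edits.

Consider a step $I$ of $g$, of height $v>0$. Apart from $O(1)$ boundary sites, the sites in $aI$ are occupied independently with probability $p=1-e^{-hv/a'}$. Since $a'\to\infty$, the number occupied is $v|I|r+o_P(r)$. The distances between consecutive occupied sites are the initial terms of an i.i.d. sequence. A term of this sequence equals $d\in\{h,2h,\dots\}$ with probability

$$p(1-p)^{d/h-1}=(1+o(1))\frac{hv}{a'}e^{-vd/a'},$$

uniformly in $d$.

The sequences for different steps can be taken independent, and only $O(1)$ differences are not accounted for by them. Poissonize each sequence. The differences of $\Pi_g$, before alignment, become a Poisson multiset with mean

$$(1+o(1))\frac{hr}{a'}\sum_I|I|v^2e^{-vd/a'}=(1+o(1))\frac{hr}{a'}\Phi g(d/a')$$

at $d$. Alignment sends the values $d=2^sy$, $s\ge1$, to the odd site $y$. So in both versions the mean at site $y$ is $(1+o(1))(hr/a')\Psi g(y/a')$. The function $\Psi g$ is nonincreasing and integrable on $(\varepsilon,\infty)$. Hence, above $\varepsilon a'$, these means are within $o(r)$ in $\ell^1$ of the means of $\Pi_{\Psi g}$ at scale $(r,a')$.

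It remains to compare $\Psi g$ with $\Psi f$. For $v>0$,

$$\int_0^\infty\Big|\frac{\partial}{\partial v}\big(v^2e^{-yv}\big)\Big|\,dy\le\int_0^\infty(2v+v^2y)e^{-yv}\,dy=3.$$

Therefore

$$\int_\varepsilon^\infty|\Psi f-\Psi g|\le\int_0^\delta fe^{-\varepsilon f}+3\int_\delta^\infty|f-g|\le\delta/\varepsilon+3\delta.$$

Since $\delta$ is arbitrary, the rule follows. ∎

**Rule 3.** *Let $A$ have profile $f$ at scale $(r,a)$, and let $N$ be its number of distinct values. If $r/a\to\theta\in(0,\infty)$, then in probability*

$$\frac Nr\to\frac1{h\theta}\int_0^\infty\big(1-e^{-h\theta f(x)}\big)\,dx.$$

*If $r/a\to0$, then $N\ge r\int_\varepsilon^\infty f-o_P(r)$ for every $\varepsilon>0$.*

*Proof.* An edit changes $N$ by at most 1, so above $\varepsilon a$ we may replace $A$ by $\Pi_f$. The number of occupied sites there is a sum of independent indicators, with variance $O(r)$. Its mean is

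$$\frac ah\int_\varepsilon^\infty\big(1-e^{-(hr/a)\bar f}\big)+o(r),$$

where $\bar f$ averages $f$ over the cells of length $h/a$.

Now $\bar f\to f$ in $L^1(\varepsilon,\infty)$. The function $u\mapsto(1-e^{-\beta u})/\beta$ is 1-Lipschitz on $[0,\infty)$, is at most $u$, and tends to $u$ as $\beta\to0$. Dominated convergence gives the limit of the mean divided by $r$ in both cases.

Finally, there are at most $\varepsilon a+1$ sites up to $\varepsilon a$. In the first case we let $\varepsilon\to0$. ∎

The last rule starts the power laws. It needs a separate argument because the top of an exponential sample lies far from 0, so Rule 1 cannot dispose of everything beneath it.

**Rule 4.** *Let $r$, $\mu/r$ and $t/\mu$ tend to infinity. Suppose that, with probability tending to 1, $A$ contains a sample $Y$ of $m$ i.i.d. sites. Let $w(x)$ be the expected multiplicity of $x$ in $Y$. Assume, for every fixed $K>0$:*

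- *(a) $w(x)=(1+o(1))(hr/\mu)\,e^{(t-x)/\mu}$, uniformly over sites with $|x-t|\le K\mu$;*
- *(b) $w(x)\ge(r/2\mu)\,e^{(t-x)/2\mu}$ for all sites $x\le t$;*
- *(c) the expected number of elements of $A$ above $t-K\mu$ is at most $(e^K+o(1))r$.*

*Then $\Delta A$ has profile $g_2$ at scale $(r,\mu/r)$.*

*Proof.* Fix $\varepsilon$ and $K$. Let $u$ be $t-K\mu$ rounded up to a multiple of $h$. We treat the parts of $A$ above and below $u$ separately.

*Above $u$.* Let $K'\to\infty$ so slowly that (a) holds throughout $(u,t+K'\mu]$. The number of elements of $Y$ in this interval is binomial, and equals $e^Kr+o_P(r)$. Poissonizing shows that these elements, shifted down by $u$, have profile $e^{K-x}$ at scale $(r,\mu)$.

Let $Z$ be the number of elements of $A$ above $u$. We have just seen that $Z/r\ge e^K-o_P(1)$, while (c) gives $\mathbb E Z/r\le e^K+o(1)$. Together these force $Z/r\to e^K$ in probability. Thus only $o_P(r)$ elements of $A$ above $u$ are not among those just considered.

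Shifting affects only the first difference. By Rule 2, the differences ending above $u$ have profile $\Psi(e^{K-x})$ at scale $(r,\mu/r)$. By (2) and monotone convergence, this profile tends to $g_2$ in $L^1(\varepsilon,\infty)$ as $K\to\infty$.

*Below $u$.* Working downward from $u$, group the sites into blocks of $\ell=\lfloor\varepsilon\mu/(3hr)\rfloor$, ignoring a final incomplete block. A gap that ends at or below $u$ and is longer than $\varepsilon\mu/r$ has a whole block in its interior. Different gaps contain different blocks. When $Y\subseteq A$, the sample $Y$ misses all these blocks.

Number the blocks $i=0,1,\dots$ from the top. By (b), the expected number of elements of $Y$ in block $i$ is at least $Te^{\beta\varepsilon i/r}$, where $T=\beta\varepsilon e^{K/2}$ and $\beta>0$ is an absolute constant. The expected number of missed blocks is therefore at most

$$\sum_{i\ge0}\exp\big(-Te^{\beta\varepsilon i/r}\big)\le e^{-T}\sum_{i\ge0}e^{-T\beta\varepsilon i/r}\le e^{-T}\Big(1+\frac r{T\beta\varepsilon}\Big).$$

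For large $K$ this is an arbitrarily small fraction of $r$. Markov's inequality completes the proof. ∎

## 5 The Lengths and the Number of Additions

### 5.1 Entries With Any Density

Let $f$ be a probability density on $(0,1]$, extended by 0. Put $f_0=f$ in the plain version and $f_0(x)=\frac12\sum_{s\ge0}f(2^sx)$ in the aligned version. Define

$$f_j=\Psi^jf_0,\qquad \varphi_j(c)=\frac ch\int_0^\infty\big(1-e^{-hf_j(x)/c}\big)\,dx.$$

**Theorem 5.1.** *Let the entries be $\lceil k\xi_1\rceil,\dots,\lceil k\xi_n\rceil$, with the $\xi_i$ independent and of density $f$. The following limits hold in probability.*

1. *Fix $j\ge0$ and suppose $k/n^{j+1}\to c\in(0,\infty)$. Then $N_i/n\to1$ for $i<j$, and $N_j/n\to\varphi_j(c)$. For any fixed stopping depth $J>j$, the number of additions per entry tends to $j+\varphi_j(c)$.*
2. *Suppose $k=n^{\alpha+o(1)}$, where $\alpha>1$ is not an integer. For any fixed $J\ge\lfloor\alpha\rfloor$, the number of additions per entry tends to $\lfloor\alpha\rfloor$.*

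*Proof.* We first claim that the law of an element of $A_0$ is within $o(1)$, in $\ell^1$, of the mass function $x\mapsto\int_{x/k}^{(x+h)/k}f_0$.

For step functions $f$ this is a Riemann-sum calculation. In the aligned version, site $x$ collects the entries $2^sx$, and the terms with $s>s_0$ have total mass $O(2^{-s_0})$. Replacing $f$ by $g$ moves either mass function by at most $\|f-g\|_1$, so the claim holds for every density. Poissonizing, we see that $A_0$ has profile $f_0$ at scale $(n,k)$.

By Rule 2, $A_i$ has profile $f_i$ at scale $(n,k/n^i)$ whenever $k/n^i\to\infty$. Each $f_i$ has integral 1, and $N_i\le n$. Rule 3 thus gives $N_i/n\to1$ if $k/n^{i+1}\to\infty$, and $N_i/n\to\varphi_i(c)$ if $k/n^{i+1}\to c$.

By Theorem 1.1, all later lists have length at most $n^{1-\delta}$ for some fixed $\delta>0$ and large $n$. Since $\log k=O(\log n)$, they contribute $o(n)$ to (1). ∎

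By Theorem 1.1, $\lfloor\alpha\rfloor+o(1)$ is also an upper bound for every input in case 2. So when $\alpha$ is not an integer, every fixed density is asymptotically as expensive as the worst case. The distribution shows up in the lists that are much shorter than $n$, to which we now turn.

### 5.2 Uniform Entries

**Theorem 5.2.** *Fix $j\ge1$. Let the $n$ entries be independent and uniform on $\{1,\dots,k\}$. Suppose that $\lambda=k/n\to\infty$ and $\lambda=o(n^j)$. If $j\ge2$, then*

$$N_j/\lambda^{1/j}\to c_j\quad\text{in probability},$$

*with $c_j$ as in (3). If $j=1$, then $N_1=(\lambda/h)\ln(n/\lambda)+O_P(\lambda)$.*

*Proof.* Put $r=\lambda^{1/j}$, so that $r\to\infty$ and $r=o(n)$. We verify conditions (a)–(c) of Rule 4 for $A_1$.

*Finding the sample.* Extend the input to an infinite i.i.d. sequence. Independently of it, take $M_-$ and $M_+-M_-$ to be independent Poisson variables with means $n-n^{2/3}$ and $2n^{2/3}$. With probability tending to 1, $M_-\le n\le M_+$. Put $\mu=k/(n+n^{2/3})$.

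Let $U$ consist of all sites up to $k$ in the plain version, and of the odd sites in $(k/2,k]$ in the aligned version. Then $|U|\sim k/h^2$, and an entry lands on each site of $U$ with probability exactly $1/k$.

Call a site of $U$ *occupied* if one of the first $M_+$ entries lands on it, and *marked* if one of the first $M_-$ does. Sites are occupied independently with probability $1-e^{-1/\mu}$. Given the occupied sites, each is marked independently, with a common probability tending to 1.

The distances between consecutive occupied sites are the initial terms of an i.i.d. sequence $hl_1,hl_2,\dots$, where $\Pr(l_i>s)=e^{-s/\mu}$. Suppose $M_-\le n\le M_+$. If both ends of a gap $hl$ are marked and $l\in\Lambda$, then that gap contributes the element $l$ to $A_1$. The number of such gaps is $(1+o_P(1))n/h^3$.

Hence, for some deterministic $m\sim n/h^3$, the first $m$ such gaps lie in $U$ with probability tending to 1. The marks are independent of the distances, so these gaps give an i.i.d. sample with

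$$w(x)=(1+o(1))\frac{hm}{\mu}e^{-x/\mu},$$

uniformly in $x$. Taking $t=\mu\ln(m/r)$ gives (a), (b), and $t/\mu\to\infty$.

*Counting the large elements.* Let $u=t-K\mu$. Since $u/\mu=O(\ln n)$ and $\lambda/\mu=1+n^{-1/3}$, we have $e^{-u/\lambda}\sim e^Kr/m$. Also $u/k\to0$.

Two given sites of $U$ at distance $hl$ are consecutive values of $A_0$ with probability at most $\lambda^{-2}e^{-(l-1)(n-2)/k}$. Summing over the left site, and over $l\in\Lambda$ with $l>u$, gives at most

$$(1+o(1))\,\frac k{h^2}\cdot\frac1{\lambda^2}\cdot\frac\lambda h\,e^{-u/\lambda}=(e^K+o(1))r.$$

In the plain version this accounts for everything except the first difference, so (c) holds.

In the aligned version, any other element above $u$, apart from the first difference, comes from one of two kinds of gap.

- The gap is divisible by 4, and so is longer than $4u$.
- The gap starts at or below $k/2$, and is longer than $2u$.

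An entry lands on each odd site up to $k$ with probability at least $1/k$, and on each odd site up to $k/2$ with probability at least $2/k$. At most one gap of the second kind starts in $(k/2-2u,k/2]$. For every other gap of either kind, the entry at its left end is followed by a prescribed run of empty sites of total probability at least $(2u-4)/k$.

Sum over the choice of that entry. The expected number of these gaps is

$$O(ne^{-2u/\lambda})=O(r^2/n)=o(r).$$

This proves (c).

*Conclusion for $j\ge2$.* Here $\mu/r\to\infty$, so Rule 4 shows that $A_2$ has profile $g_2$ at scale $(r,\mu/r)$. For $i<j$ we have $\mu/r^i\to\infty$. Repeated use of Rule 2 therefore shows that $A_j$ has profile $g_j$ at scale $(r,\mu/r^{j-1})$. As $\mu\sim r^j$, Rule 3 applies with $\theta=1$, and gives $N_j/r\to c_j$.

*Conclusion for $j=1$.* Now $r\sim\mu$. By (c), there are $O_P(\lambda)$ elements above $t$. By (b), the expected number of sites up to $t$ missed by the sample is at most

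$$\sum_{x\le t}\exp\big(-\tfrac13e^{(t-x)/2\mu}\big)=O(\lambda).$$

So $N_1=t/h+O_P(\lambda)$, which is the stated formula. ∎

### 5.3 Gaussian Entries

Cussen and Ullman caution that real data need not be uniform. The next theorem shows how much difference that can make. As in [3], signs are handled separately, so only absolute values enter the lists.

**Theorem 5.3.** *Fix $j\ge1$. Let the entries be $\lceil\sigma|\xi_i|\rceil$, where $\xi_1,\dots,\xi_n$ are independent standard normal variables. Put $L=\ln\big(n/\sigma^{1/(j+1)}\big)$, and suppose that $L\to\infty$ and $\sigma^2/L\to\infty$. Then*

$$N_j=(c_{j+1}+o_P(1))\Big(\frac{\sigma}{\sqrt{2L}}\Big)^{1/(j+1)}.$$

*Proof.* This time we apply Rule 4 to $A_0$ itself. Put $r=(\sigma/\sqrt{2L})^{1/(j+1)}$, and define $\tau>0$ by

$$\tau e^{\tau^2/2}=\sqrt{2/\pi}\;\frac n{hr}.$$

Let $t=\sigma\tau$ and $\mu=\sigma/\tau$. Since $\ln(n/r)\sim L$, we have $\tau^2\sim2L$. Hence $\mu\sim r^{j+1}$, and both $\mu/r$ and $t/\mu=\tau^2$ tend to infinity.

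For the sample take the first $m$ entries that lie in $\Lambda$. We choose $m\sim n/h$ so that, with probability tending to 1, there are enough such entries. Because $t/\sigma^2=1/\mu\to0$, uniformly for sites $x\le2t$,

$$w(x)=(1+o(1))\sqrt{\frac2\pi}\,\frac n\sigma e^{-x^2/2\sigma^2}=(1+o(1))\frac{hr}\mu\,e^{(t^2-x^2)/2\sigma^2}.$$

The exponent equals $(t-x)/\mu-(t-x)^2/2\sigma^2$. Since $\mu/\sigma\to0$, we obtain (a). For $0\le x\le t$ the exponent is at least $(t-x)/2\mu$, which gives (b).

For all $x$, the exponent is at most $(t-x)/\mu$. Also, the probability that an entry equals $x$ is at most the density of $\sigma|\xi_1|$ at $x-1$. So the expected number of entries equal to any given positive integer $x$ is at most $e^{1/\mu}(hr/\mu)e^{(t-x)/\mu}$. Summing over sites above $t-K\mu$ gives $(e^K+o(1))r$.

In the aligned version, an even entry whose odd part exceeds $t-K\mu$ must itself exceed $2(t-K\mu)$. The expected number of those is $O(re^{2K-\tau^2})=o(r)$. This proves (c).

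By Rule 4, $A_1$ has profile $g_2$ at scale $(r,\mu/r)$. By Rule 2, $A_j$ has profile $g_{j+1}$ at scale $(r,\mu/r^j)$. Rule 3, with $\theta=1$, completes the proof. ∎

**Example 5.4.** Take $n=10^6$ and $\sigma=2^{21}$, so that 24 bits hold eight standard deviations. The leading term for the plain $N_1$ is about 1350. For uniform 24-bit entries the observed value is 193. Registers sized from experiments on uniform data may thus be far too few for Gaussian data.

**Example 5.5.** Alignment discards the even half of the sites, so one might expect it to halve the lists. In fact, (3) shows that it divides $c_j$ by

$$\Big[2\prod_{i=1}^{j-1}\big(2^{1+1/i}-1\big)^i\Big]^{1/j}.$$

This factor is $\sqrt6\approx2.45$ for $j=2$ and about 2.72 for $j=3$. It tends to 4 as $j\to\infty$, because $(2^{1+1/i}-1)^i\to4$. That limit is a statement about the constants only: Theorems 5.1–5.3 keep the depth fixed, and they give no rates of convergence.

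## 6 Attribution

The algorithm, the alignment step, and the observed values in Section 3 are from [3]. So is the observation, used in Theorem 1.1 and Rule 1, that a bounded sum leaves room for few large differences. The operator $\Phi$ is the classical limit law for one round of spacings [8], and the integral in (3) is of the kind found by Karlin [5]. To the best of our knowledge, the passage through repeated rounds, the constants $c_j$, and the results of Section 5 beyond the first round are new.
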